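# Approximation Thresholds for Subtree Extractive Summarization with Concave Word Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how well a budgeted dependency subtree can be extracted in polynomial time when each word is scored by a concave function of its number of occurrences. For the score $j^p$ with $0<p<1$, we show that the ratio $(\log n)^{p-1+\epsilon}$ is unattainable on trees with $n$ nodes, unless NP has randomized quasi-polynomial-time algorithms. We also give a deterministic algorithm with ratio $\Omega((\log n)^{p-1})$. Under that assumption, the square-root score thus has approximability $(\log n)^{-1/2+o(1)}$.

For trees of fixed depth $h$, and assuming $\mathrm P\ne\mathrm{NP}$, we find the exact threshold for every efficiently computable score $\varphi$ that is a mixture of geometrically damped scores. It is $\inf_a \mathbb E\varphi(aZ_h)/\varphi(a)$, where $Z_h$ is the size of generation $h$ of a critical Poisson branching process. For the other efficiently computable concave scores, we find the threshold up to an absolute constant factor.

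## 1 Introduction

A summarizer can select and shorten sentences in one step by choosing rooted subtrees of their dependency trees under a length limit. Morita et al. (2013) proved that a greedy algorithm for this task has approximation ratio $\frac12(1-e^{-1})$. Their implementation needs an objective that is a sum of word scores. Its local search takes time exponential in the number of words that are repeated within a sentence.

Repetition matters because the score of a word saturates. In their objective, a second occurrence in the same sentence is worth nothing. If every occurrence had the same value, dynamic programming would solve the problem exactly. Useful scores lie between these extremes. For example, the diversity reward of Lin and Bilmes (2011), part of the baseline of Morita et al., is a sum of square roots. Without compression, all of these scores admit a constant ratio. One might hope that slow saturation preserves a constant ratio, in polynomial time, when compression is allowed.

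We show that it does not. Unless $\mathrm P=\mathrm{NP}$, a constant ratio on all trees requires a score that grows linearly. Slow saturation nevertheless helps by an amount that we determine. For the score $j^p$, the loss is of order $h^{1-p}$ at fixed depth $h$. On arbitrary trees it is $(\log n)^{1-p}$, and this exponent is optimal unless NP has randomized quasi-polynomial-time algorithms.

At fixed depth we obtain the exact constant for a class that includes powers, logarithms and geometric damping. One consequence concerns the objective of Morita et al. with arbitrary word weights: reaching their ratio is NP-hard for a single sentence of depth four.

## 2 Related Work

A set function is *submodular* if the gain from adding an element never increases as the set grows. Sums of nondecreasing concave functions of word counts are monotone and submodular, so results on general submodular objectives apply to our problem. They give ratio $\Omega(\log\log n/\log n)$ in quasi-polynomial time (Chekuri and Pál, 2005; Ghuge and Nagarajan, 2020). The orienteering algorithm of Belgi and Nutov (2026) gives $\Omega(1/\log n)$ in polynomial time.

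For plain coverage, the exponent of the logarithm is conditionally optimal, by the hardness of the group Steiner tree problem (Halperin and Krauthgamer, 2003). Our hard instances use the recursive random structure of that work and of Halperin et al. (2007). At each node we place a version of the set system of Feige (1998), in a form close to that of Moshkovitz (2015). We add costs fitted to the score function, and we bound the generating function of a word's count.

Individual concave scores are well understood without tree constraints. Makarychev and Sviridenko (2018) obtained the ratio $\inf_a\mathbb E\varphi(aP)/\varphi(a)$, with $P$ Poisson of mean one, from a decoupling inequality. This is about $0.773$ for the square root. Dudycz et al. (2020) and Barman et al. (2021) proved tight bounds for concave coverage under a cardinality constraint, and Fahrbach et al. (2026) gave faster algorithms. Our algorithm combines the relaxation of Makarychev and Sviridenko with the rounding of Garg et al. (2000), and extends the decoupling inequality to trees.

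To our knowledge, the best previous bounds for the square-root score on trees were constant-factor hardness and the general logarithmic guarantees above.

## 3 Budgeted Subtree Extraction with Concave Word Scores

### 3.1 Problem Definition

Let $T$ be a rooted tree with $n$ nodes, which represent phrases. Its *depth* is the largest number of edges on a path from the root. We write $T_v$ for node $v$ together with its descendants. A *rooted subtree* is a set that contains the root and the parent of each of its other nodes. A document is represented by joining its sentences under an artificial root.

Node $v$ has a positive integer cost $c(v)$ and contains $a_w(v)$ occurrences of word $w$. Both quantities extend to sets by summation. They are written in unary, as they are in a text. Each word has a rational weight $q_w\ge0$.

A *score* is a nondecreasing concave function $\varphi$ on the nonnegative integers with $\varphi(0)=0<\varphi(1)$. For a fixed score and a given budget $L$, the problem is to maximize

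$$f(S)=\sum_w q_w\,\varphi(a_w(S)) \tag{1}$$

over the *feasible* subtrees, that is, the rooted subtrees with $c(S)\le L$. We assume that the root alone is feasible, and we denote the optimal value by $\mathrm{OPT}$.

Geometric damping with rate $d<1$ gives the score $1+d+\dots+d^{j-1}$, a multiple of $1-d^j$. We call a score a *damping mixture* if

$$\varphi(j)=bj+\int_{[0,1)}(1-d^j)\,\mu(\mathrm dd) \tag{2}$$

for some $b\ge0$ and some nonnegative measure $\mu$, where $0^0=1$. The case $d=0$ gives $\min(j,1)$. Powers with $0<p<1$ and the logarithm are also damping mixtures, because

$$j^p=\frac{p}{\Gamma(1-p)}\int_0^\infty\frac{1-e^{-uj}}{u^{1+p}}\,\mathrm du,\qquad \ln(1+j)=\int_0^\infty\frac{1-e^{-uj}}{ue^{u}}\,\mathrm du .$$

Let $Z_0=1$, and let $Z_h$ be the sum of a Poisson(1) number of independent copies of $Z_{h-1}$. For $h\ge1$, our bounds use

$$\rho_h=\inf_{a}\frac{\mathbb E\,\varphi(aZ_h)}{\varphi(a)},\qquad \kappa_h=\inf_{a}\frac{\varphi(ah)}{h\,\varphi(a)}, \tag{3}$$

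where $a$ ranges over the positive integers. For $\varphi(j)=j^p$ these are $\mathbb E Z_h^p$ and $h^{p-1}$.

### 3.2 Lower Bounds

**Theorem 1** *Fix a score $\varphi$, an integer $h\ge1$ and $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for trees of depth $h$ has*

*(a) ratio $\rho_h+\epsilon$, if $\varphi$ is a damping mixture;*

*(b) ratio $19\kappa_h$, whatever the score.*

**Theorem 2** *Let $\varphi(j)=j^p$ with $0<p<1$, and allow trees of any depth.*

*(a) For every $\epsilon>0$, no polynomial-time algorithm has ratio $(\log n)^{p-1+\epsilon}$, unless NP has randomized quasi-polynomial-time algorithms.*

*(b) For some constant $C_p$, no polynomial-time algorithm has ratio $C_p\big((\log\log n)^2/\log n\big)^{1-p}$ for all large $n$, unless 3-SAT on $v$ variables has a randomized $2^{o(v)}$-time algorithm.*

Both theorems are proved in the appendix.

### 3.3 Rounding Algorithm

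The matching algorithm lets each word $w$ choose its own random rooted subtree $Y_w$, provided that all words agree on the probability of each node:

$$\max\ \sum_w q_w\,\mathbb E\,\varphi(a_w(Y_w))\quad\text{subject to}\quad \Pr[v\in Y_w]=x_v\ \text{ for all } w,v. \tag{4}$$

This is a linear program of polynomial size, by the preorder recursion of Johnson and Niemi (1983). Number the nodes $1,\dots,n$ in preorder. For each word, form a graph on pairs $(v,j)$, where $j$ counts the occurrences collected so far. Keeping $v$ is an arc to $(v+1,j+a_w(v))$. Dropping a non-root node $v$ is an arc to $(v+|T_v|,j)$. Paths from $(1,0)$ to the pairs $(n+1,j)$ correspond to rooted subtrees, so unit flows describe the distributions of $Y_w$.

Given $x$, *top-down rounding* keeps the root, and keeps each child $u$ of a kept node $v$ independently with probability $x_u/x_v$. The resulting subtree $X$ may exceed the budget. Algorithm 1 handles this by guessing a small part of an optimal solution, which we call the *core*. The appendix specifies the cores and side constraints.

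**Algorithm 1** Rounding algorithm for concave word scores.

1. For each candidate core $C$, record $C$. If $c(C)<L$, perform steps 2–5.
2. Solve (4) with $x_v=1$ on $C$ and with the side constraints.
3. For arbitrary depth only, discard the nodes with $x_v<1/(2n)$ and round the other values up to powers of two.
4. Obtain $X$ by top-down rounding, fixing the choices by conditional expectations.
5. For fixed depth, record $X$ if it is feasible. For arbitrary depth, cover $X$ by feasible subtrees and record them.
6. Return the best recorded subtree.

**Theorem 3** *Let $\varphi$ be any score whose values can be computed in time polynomial in the argument and the number of bits of precision. There are deterministic polynomial-time algorithms with*

*(a) ratio $\rho_h-\epsilon$ on trees of depth at most $h$, for fixed $h\ge1$ and $\epsilon>0$;*

*(b) ratio $\kappa_H/25$ on all trees, where $H=\lfloor\log_2(2n)\rfloor$.*

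*Moreover, $\rho_h\ge\kappa_h/2$ for every $h\ge1$.*

The proof is in the appendix.

**Corollary 1** *Assume $\mathrm P\ne\mathrm{NP}$. A score as in Theorem 3 admits a constant ratio in polynomial time on all trees if and only if $\lim_{j\to\infty}\varphi(j)/j>0$.*

*Proof.* The limit $\ell$ exists by concavity, and $\ell/\varphi(1)\le\kappa_h\le\varphi(h)/(h\varphi(1))$. Apply Theorems 1(b) and 3(b). □

### 3.4 Relation with Branching Processes

The variable $Z_h$ is the size of generation $h$ of a critical Galton–Watson process. It has mean $1$ and variance $h$. By the theorems of Kolmogorov and Yaglom, $\Pr[Z_h>0]\sim2/h$, and $2Z_h/h$ conditioned on being positive converges in distribution to a standard exponential variable (Athreya and Ney, 1972). The conditional means are bounded, so for $0<p<1$,

$$\mathbb E Z_h^p\sim\Gamma(1+p)\,(2/h)^{1-p}.$$

This explains the thresholds. An efficient algorithm can preserve the expected count of each word. In the worst case, however, it collects only about a $2/h$ fraction of the words, each about $h/2$ times too often. The score decides how much those surplus occurrences are worth.

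## 4 Consequences for Summarization Objectives

Table 1 lists some thresholds given by Theorems 1(a) and 3(a).

| Score $\varphi(j)$ | $h=1$ | $h=2$ | $h=3$ | $h\to\infty$ |
|---|---|---|---|---|
| $\min(j,1)$, $\ 1-d^j$, $\ \ln(1+j)$ | 0.632 | 0.469 | 0.374 | $\sim 2/h$ |
| $\sqrt j$ | 0.773 | 0.655 | 0.580 | $\sim\sqrt{\pi/(2h)}$ |

Table 1: The threshold $\rho_h$ at depth $h$, assuming $\mathrm P\ne\mathrm{NP}$.

### 4.1 Damped Scores

Morita et al. count the sentences that contain a word. On one sentence, with the length reward set to zero and the relevance scores treated as input, their objective is (1) with $\varphi(j)=\min(j,1)$. Its threshold at depth four is

$$\Pr[Z_4>0]\approx0.312<0.316\approx\tfrac12(1-e^{-1}).$$

Their guarantee therefore cannot be obtained in polynomial time unless $\mathrm P=\mathrm{NP}$. This is consistent with their theorem, since their local search is exponential.

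Damping each occurrence, or taking the logarithm of the count, gives the same threshold. For these scores, $\varphi(aZ_h)/\varphi(a)$ lies between $\mathbf 1[Z_h>0]$ and $Z_h$, and tends to the former as $a\to\infty$.

### 4.2 Square-Root Scores

For square roots, Theorem 3(b) gives ratio $\Omega(1/\sqrt{\log n})$. The diversity reward of Lin and Bilmes uses real values in place of the counts $a_w(v)$. For the score $j^p$, these can be handled at a loss of at most $\mathrm{OPT}/n$.

First delete the nodes that lie in no feasible subtree. Then round each $a_w(v)$ down to a multiple of $n^{-1-2/p}\max_u a_w(u)$, and absorb the $p$-th power of this unit into $q_w$. The new counts are polynomially bounded integers. By subadditivity, every set loses at most

$$n^{-2}\sum_wq_w\max_u a_w(u)^p\le n^{-2}\sum_u f(\{u\})\le \mathrm{OPT}/n .$$

## 5 Conclusions and Future Work

We showed how the growth of the word score governs the approximability of subtree extraction. Under the stated complexity assumptions, we obtained the exact threshold at each fixed depth for damping mixtures, and the optimal logarithmic exponent on arbitrary trees for power scores.

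Two gaps remain. For scores that are not damping mixtures, we do not know whether $\rho_h$ is always the exact threshold. For power scores, Theorems 2(b) and 3(b) differ by a factor of order $(\log\log n)^{2(1-p)}$. Our hard instances also have long phrases and many repeated words, so they do not predict performance on natural text.

## Appendix

We first prove the lower bounds and then analyze Algorithm 1. Let $g(z)=1-e^{-z}$. This function is concave and satisfies $g(z)\ge z/(1+z)$ for $z\ge0$. By the definition of $Z_h$, its $h$-fold iterate satisfies

$$g^{(h)}(s)=1-\mathbb E(1-s)^{Z_h}\qquad(0\le s\le1). \tag{5}$$

We use the following form of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For $0<\delta\le1/2$, a 3-CNF formula with $N$ clauses can be transformed in time $N^{O(\log(1/\delta))}$ into a biregular bipartite graph $(A,B,E)$ with maps $\pi_e:\Sigma_A\to\Sigma_B$ for $e\in E$. The alphabets have size between $2$ and $\delta^{-O(1)}$. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\delta$ fraction.

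**Lemma 1** *Let $0<\eta\le1/2$. In time $N^{O(\log(1/\eta))}$, a formula can be transformed into integers $1\le k<m$ and a sampler for a random set $D\subseteq[m]$. It satisfies $|D|\le\eta^{-O(1)}$ and $\Pr[i\in D]\le1/k$ for all $i$, and the following hold.*

*(a) If the formula is satisfiable, some fixed $K\subseteq[m]$ of size $k$ always meets $D$.*

*(b) Otherwise, every $y\in[0,1]^m$ satisfies*

$$1-\mathbb E\prod_{i\in D}(1-y_i)\le(1+\eta)\,g\Big(\frac1k\sum_iy_i\Big).$$

*For fixed $\eta$, the distribution of $D$ can be listed in polynomial time.*

*Proof.* Put $t=\lceil6/\eta^2\rceil$, $\ell=t^2/\eta$ and $\delta=1/(t^3\ell^2)$. Identify $[m]$ with $A\times\Sigma_A$, and let $k=|A|$.

Choose $v\in B$ uniformly, and choose independent uniform edges $e_j=(u_j,v)$ at $v$ for $j=1,\dots,t$. Choose a uniform map $\chi:\Sigma_B\to[t]$, and set

$$D=\{(u_j,\omega): j\in[t],\ \chi(\pi_{e_j}(\omega))=j\}.$$

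Then $|D|\le t|\Sigma_A|$. Each $u_j$ is uniform in $A$, so an index lies in $D$ with probability at most $t\cdot\frac1k\cdot\frac1t$. There are at most $|E|^tt^{|\Sigma_B|}$ outcomes.

For (a), let $K$ pair each $u\in A$ with its label in a satisfying labeling. If $\chi$ maps the label of $v$ to $j$, then the pair of $u_j$ lies in $D$.

For (b), we first show that $\Pr[D\cap I\ne\emptyset]\le(1+\eta)g(z)$ for every $I\subseteq[m]$, where $z=|I|/k$. If $z\le\eta$, the probability is at most $z\le(1+z)g(z)$. If $z\ge1/\eta$, the right side is at least one. In the remaining case $g(z)\ge\eta/2$, so it suffices to prove the bound $g(z)+\eta^2/2$.

Let $I_u=\{\omega:(u,\omega)\in I\}$, so that $\mathbb E|I_{u_j}|=z$. Some $I_{u_j}$ has more than $\ell$ members with probability at most $tz/\ell\le1/t$.

For $j\ne j'$, consider the event that $I_{u_j}$ and $I_{u_{j'}}$ both have at most $\ell$ members and that their images under $\pi_{e_j}$ and $\pi_{e_{j'}}$ intersect. Its probability is at most $\ell^2\delta$. To see this, label each $u\in A$ by a uniform member of $I_u$. Label each $v\in B$ by taking a uniform edge $(u',v)$ and projecting a fresh uniform member of $I_{u'}$. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the probability of the event.

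Hence the sets $\pi_{e_j}(I_{u_j})$ are pairwise disjoint, except with probability at most $1/t+t^2\ell^2\delta=2/t$. When they are disjoint, $D$ misses $I$ with probability at least $(1-1/t)^{\sum_j|I_{u_j}|}$ over $\chi$. Jensen's inequality gives

$$\Pr[D\cap I=\emptyset]\ge(1-1/t)^{tz}-\frac2t\ge e^{-z}\Big(1-\frac z{t-1}\Big)-\frac2t\ge e^{-z}-\frac3t .$$

Since $3/t\le\eta^2/2$, the claim follows. To obtain (b), include each $i$ in $I$ independently with probability $y_i$, and use the concavity of $g$. □

**The hard instance.** Fix positive integers $a,\gamma_0,\dots,\gamma_h$. Let $T$ be the complete $m$-ary tree of depth $h$, with the children of each node indexed by $[m]$. Leaves have height $0$. A node of height $j$ costs $\gamma_jk^j$, and $L=k^h\sum_j\gamma_j$.

For a rooted subtree $S$, let $\theta_j$ be its number of nodes of height $j$, divided by $k^{h-j}$. Then $S$ is feasible exactly when

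$$\sum_{j=0}^h\gamma_j\theta_j\le\sum_{j=0}^h\gamma_j. \tag{6}$$

Generate a random word as follows. The word reaches the root. At each internal node that it reaches, it draws an independent copy of $D$ and reaches the children indexed by that copy. It occurs $a$ times in each leaf that it reaches, and nowhere else.

Create one word for each outcome, with its probability as its weight. If $R(S)$ is the number of reached leaves in $S$, then

$$f(S)=\mathbb E\,\varphi(aR(S)).$$

For fixed $h$ and $\eta$, an outcome involves a bounded number of copies of $D$. For fixed $a$ and $\gamma_j$, the instance can therefore be built in polynomial time. If costs must equal character counts, multiply all costs and $L$ by a common polynomial factor, and pad the phrases with words of weight zero.

Suppose that the formula is satisfiable. The subtree that always follows the indices in $K$ has every $\theta_j=1$, and it has $R(S)\ge1$ in every outcome. Thus $\mathrm{OPT}\ge\varphi(a)$. The next lemma treats the other case.

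**Lemma 2** *Every rooted subtree satisfies $\mathbb ER(S)\le\theta_0$. Suppose also that the formula is unsatisfiable. Let $\alpha_0\in[0,1]$, and for $1\le j\le h$ let $\alpha_j,\beta_j\ge0$ satisfy $g(z)\le\alpha_j+\beta_jz$ for all $z\ge0$. Then*

$$1-\mathbb E(1-\alpha_0)^{R(S)}\le(1+\eta)^h\sum_{j=0}^h\alpha_j\beta_{j+1}\cdots\beta_h\,\theta_j .$$

*Proof.* Each leaf is reached with probability at most $k^{-h}$, which gives the first claim.

Let $R_v$ count the leaves of $T$ in $S$ that the process reaches when started at $v$. Put $y_v=1-\mathbb E(1-\alpha_0)^{R_v}$. Then $y_v=0$ outside $S$, and $y_v=\alpha_0$ at nodes of $S$ of height zero. For $v\in S$ of height $j\ge1$, independence and Lemma 1(b) give

$$y_v=1-\mathbb E\prod_{u\in D}(1-y_u)\le(1+\eta)\Big(\alpha_j+\frac{\beta_j}k\sum_{u\text{ child of }v}y_u\Big).$$

Let $\bar y_j$ be the sum of $y_v$ at height $j$, divided by $k^{h-j}$. Then $\bar y_0=\alpha_0\theta_0$ and $\bar y_j\le(1+\eta)(\alpha_j\theta_j+\beta_j\bar y_{j-1})$. Expanding the bound on $\bar y_h$ proves the lemma. □

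**Proof of Theorem 1.** In both parts we bound the value of a feasible $S$ for an unsatisfiable formula, and compare it with $\varphi(a)$.

(a) Choose $a$ with $\mathbb E\varphi(aZ_h)<(\rho_h+\epsilon/2)\varphi(a)$. For $d\in[0,1)$, put $s_0=\alpha_0=1-d^a$ and $s_j=g(s_{j-1})$. Use the tangent to $g$ at $s_{j-1}$:

$$\beta_j=e^{-s_{j-1}},\qquad\alpha_j=s_j-\beta_js_{j-1}\ge0 .$$

The coefficients $\lambda_j(d)=\alpha_j\beta_{j+1}\cdots\beta_h$ telescope. By (5), their sum is $s_h=1-\mathbb Ed^{aZ_h}$.

Let $\Lambda_j=\int\lambda_j\,\mathrm d\mu$, with $ba$ added when $j=0$. By (2), these nonnegative constants sum to $\mathbb E\varphi(aZ_h)$. Integrating Lemma 2 gives

$$f(S)\le(1+\eta)^h\sum_j\Lambda_j\theta_j .$$

We now fit the costs to these constants. Put $\tau=\eta\varphi(a)/(h+1)$ and $\gamma_j=\lfloor\Lambda_j/\tau\rfloor+1$. By (6),

$$\sum_j\Lambda_j\theta_j\le\tau\sum_j\gamma_j\theta_j\le\tau\sum_j\gamma_j\le\mathbb E\varphi(aZ_h)+\eta\varphi(a).$$

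For a sufficiently small constant $\eta$, we obtain $f(S)<(\rho_h+\epsilon)\varphi(a)$. An algorithm with ratio $\rho_h+\epsilon$ would therefore decide satisfiability.

(b) Put $\eta=1/(2h)$, $\gamma_0=h$ and $\gamma_1=\dots=\gamma_h=1$. Then $(1+\eta)^h\le2$, and (6) gives $\theta_0\le2$ and $\sum_j\theta_j\le2h$.

For $0<\beta\le1$, the maximum of $g(z)-\beta z$ is $1-\beta+\beta\ln\beta\le(1-\beta)^2$. We may therefore apply Lemma 2 with

$$\alpha_0=1,\qquad\beta_j=\Big(\frac j{j+1}\Big)^2,\qquad\alpha_j=\frac4{(j+1)^2}\qquad(1\le j\le h).$$

Every coefficient $\alpha_j\beta_{j+1}\cdots\beta_h$ is at most $4/(h+1)^2$. Hence $\Pr[R(S)>0]\le16/h$, while $\mathbb ER(S)\le2$. Monotonicity and concavity give $\varphi(aR)\le\varphi(ah)(\mathbf 1[R>0]+R/h)$, so

$$f(S)\le18\,\varphi(ah)/h. \tag{7}$$

For a suitable constant $a$, this is less than $19\kappa_h\varphi(a)$. □

**Proof of Theorem 2.** Use the instance of Theorem 1(b) with $a=1$, and let $h$ grow with $N$. Its number of nodes satisfies

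$$h\le\log_2 n=O(h\log h\log N).$$

Instead of listing all outcomes, sample $n^5$ independent words and give each weight $n^{-5}$. The instance has size $n^{O(1)}$. A satisfiable formula still gives $\mathrm{OPT}\ge1$.

For an unsatisfiable formula, fix a feasible $S$. Since $R(S)^p\in[0,n]$, Hoeffding's inequality shows that the sampled value exceeds its mean by $1/h$ with probability at most $e^{-2n}$. There are at most $2^n$ subtrees. By (7), $\mathrm{OPT}\le19h^{p-1}$ with probability $1-o(1)$. Thus any ratio greater than $19h^{p-1}$ decides satisfiability with bounded error.

For (a), assume $\epsilon<1-p$ and take $h=\lceil(\log N)^{4/\epsilon}\rceil$. The reduction takes quasi-polynomial time. For large $N$ we have $\log n\le h^{1+\epsilon/2}$, and so

$$(\log n)^{p-1+\epsilon}\ge h^{p-1+\epsilon/2}>19h^{p-1}.$$

For (b), take $h=\lceil N^{1/4}\rceil$. Then $h\le\log_2n=O(h\log^2h)$, so $h=\Omega(\log n/(\log\log n)^2)$. The total time is $2^{o(N^{1/3})}$, and a formula on $v$ variables has $O(v^3)$ distinct clauses. □

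We turn to the algorithm. The next lemma extends the decoupling inequality of Makarychev and Sviridenko (2018) to trees. Concave functions are extended linearly between integers.

**Lemma 3** *Let $T$ have depth at most $h$ and nonnegative integer node weights $a(v)$. Let $x\ge0$ equal one at the root and be nonincreasing along paths from the root. Let $X$ be its top-down rounding. Suppose that a random node set $Y$ satisfies $\Pr[Y\cap T_v\ne\emptyset]\le x_v$ for every $v$. Then every nondecreasing concave $\psi$ satisfies*

$$\mathbb E\psi(a(X))\ge\mathbb E\psi(Z_h\,a(Y)),$$

*where $Z_h$ is independent of $Y$.*

*Proof.* Write $U\succeq U'$ if $\mathbb E\psi(U)\ge\mathbb E\psi(U')$ for all such $\psi$. This relation is transitive, and it is preserved by mixtures and independent sums. We use induction on $h$. The case $h=0$ is immediate.

For the root $r$ and each child $u$ of $r$, define

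$$W_r=Z_{h-1}\,a(Y\cap\{r\}),\qquad W_u=Z_{h-1}\,a(Y\cap T_u),$$

using one common copy of $Z_{h-1}$, independent of $Y$. Their sum is $W=Z_{h-1}a(Y)$. Jensen's inequality gives $a(r)\succeq W_r$.

For a child with $x_u>0$, define $Y'$ by $\Pr[Y'=Q]=\Pr[Y\cap T_u=Q]/x_u$ for nonempty $Q$, and let $Y'$ be empty otherwise. Apply the induction hypothesis to $T_u$, $x/x_u$ and $Y'$. Mixing both sides with zero, with probability $1-x_u$, gives $a(X\cap T_u)\succeq W_u$. This also holds when $x_u=0$.

The parts of $X$ below different children are independent. Therefore $a(X)\succeq\sum_i\widetilde W_i$, where $i$ ranges over $r$ and its children, and the $\widetilde W_i$ are independent with the respective distributions of the $W_i$.

For $t\in[0,1]$, let

$$U_t=\sum_iI_i\widetilde W_i+\sum_{l=1}^{P_t}W^{(l)} .$$

Here the $I_i$ are Bernoulli$(1-t)$, $P_t$ is Poisson$(t)$, the $W^{(l)}$ are copies of $W$, and all these variables are independent. Put $U_t^i=U_t-I_i\widetilde W_i$, and take the vector $(W_i)$ independent of all of them. The increments of $\psi$ are bounded and all means are finite, so we may differentiate term by term:

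$$\frac{\mathrm d}{\mathrm dt}\mathbb E\psi(U_t)=\mathbb E[\psi(U_t+W)-\psi(U_t)]-\sum_i\mathbb E[\psi(U_t^i+W_i)-\psi(U_t^i)].$$

This is nonpositive, since concavity and $U_t^i\le U_t$ give

$$\psi(U_t+W)-\psi(U_t)\le\sum_i[\psi(U_t+W_i)-\psi(U_t)]\le\sum_i[\psi(U_t^i+W_i)-\psi(U_t^i)].$$

Hence $a(X)\succeq U_0\succeq U_1$.

Finally, write $U_1=\sum_{l\le P_1}Z^{(l)}A^{(l)}$, with independent copies $Z^{(l)}$ of $Z_{h-1}$ and $A^{(l)}$ of $a(Y)$. The sum $Z=\sum_{l\le P_1}Z^{(l)}$ is distributed as $Z_h$. When $Z>0$, concavity gives

$$\psi(U_1)\ge\sum_l\frac{Z^{(l)}}Z\,\psi(ZA^{(l)}).$$

When $Z=0$, we have $U_1=0$. Taking expectations proves $U_1\succeq Z_ha(Y)$. □

The *root path* of a node consists of the node and its ancestors. The next lemma, and the choice of core in Theorem 3(b), adapt the slack argument for walks of Rohwedder (2026) and Belgi and Nutov (2026).

**Lemma 4** *Let $C\subseteq X$ be rooted subtrees and let $\sigma>0$. Suppose that $C$ and every root path in $X$ each cost at most $L-\sigma$. Then $X$ can be covered, in polynomial time, by at most $2+2c(X\setminus C)/\sigma$ feasible subtrees.*

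*Proof.* Assume $X\ne C$, and list $X\setminus C$ in preorder. Each component of $X\setminus C$ is consecutive in this list. Cut the list into segments, each consisting of a first node followed by as many nodes as fit within cost $\sigma$.

For every segment but the last, its non-first nodes and the first node of the next segment together cost more than $\sigma$. There are thus at most $1+c(X\setminus C)/\sigma$ segments.

Split a segment with first node $v$ into the part $J$ in the component of $v$ and the remainder $J'$. An ancestor of a node in $J$ lies in $J$ or on the root path of $v$. An ancestor of a node in $J'$ lies in $J'$ or in $C$. So $J$ with the root path of $v$, and $J'\cup C$, are rooted subtrees. Each costs at most $(L-\sigma)+\sigma$. □

**Proof of Theorem 3.** We have $\varphi(aZ_h)\ge\varphi(ah)\min(1,Z_h/h)$ and $\min(1,z)\ge z-z^2/4$. Since $\mathbb EZ_h=1$ and $\mathbb EZ_h^2=h+1$,

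$$\mathbb E\varphi(aZ_h)\ge\varphi(ah)\Big(\frac1h-\frac{h+1}{4h^2}\Big)\ge\frac{\varphi(ah)}{2h}.$$

This proves $\rho_h\ge\kappa_h/2$. Jensen's inequality also gives $\rho_h\le1$.

For each word, the joint distribution of $a_w(X)$ and $c(X)$ can be computed by convolution from the leaves upward, even after some rounding choices are fixed. All conditional expectations used below are therefore computable in polynomial time. We argue with exact values of $\varphi$. Values with relative error $\zeta$ change the guarantees by a factor $1-O(\zeta)$, which the stated constants absorb. Let $O$ be an optimal subtree.

(a) The cores come from partial enumeration, in the spirit of Kulik et al. (2009). Assume that $1/\epsilon\ge2$ is an integer. Put $\delta=\epsilon^3/h$ and $M=1+h/(\epsilon\delta)$. The candidate cores are the feasible subtrees $C$ with at most $M$ nodes.

For each core, put $\sigma=L-c(C)$. Delete every node whose root path has cost more than $\delta\sigma$ outside $C$. The side constraints are

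$$\sum_{v\notin C}c(v)x_v\le(1-\epsilon)\sigma,\qquad\sum_{u\in T_v}c(u)x_u\le\delta\sigma x_v\quad(v\notin C). \tag{8}$$

If $|O|\le M$, then $O$ is recorded. Otherwise, let $C_0$ consist of the $M$ nodes of $O$ with the largest values of $c(O\cap T_v)$, and let $\tau$ be the smallest of these values. Costs are positive, so $C_0$ is a rooted subtree. It has at least $(M-1)/h=1/(\epsilon\delta)$ leaves.

Form $1/\epsilon$ disjoint groups of $1/\delta$ leaves of $C_0$. Let $O_i$ be the union of the sets $O\cap T_v$ over group $i$. The $O_i$ are disjoint, so submodularity gives $\sum_i[f(O)-f(O\setminus O_i)]\le f(O)$. Thus some $O'=O\setminus O_i$ has $f(O')\ge(1-\epsilon)\mathrm{OPT}$.

Consider the core $C=C_0\cap O'$. It has $\sigma\ge c(O_i)\ge\tau/\delta$. Each $v\in O'\setminus C$ therefore has $c(O'\cap T_v)\le\tau\le\delta\sigma$, and no node of $O'$ is deleted. Choosing $O'$ with probability $1-\epsilon$ and $C$ otherwise satisfies (8). So the program has value at least $(1-2\epsilon)\mathrm{OPT}$. Applying Lemma 3 to each word gives

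$$\mathbb Ef(X)\ge\rho_h(1-2\epsilon)\mathrm{OPT}. \tag{9}$$

It remains to discard the infeasible outcomes. Put $\xi=c(X\setminus C)/\sigma$, so that $\mathbb E\xi\le1-\epsilon$. Ignore nodes with $x_v=0$. Two nodes $u,v$ with lowest common ancestor $z$ are both kept with probability $x_ux_v/x_z$, and they are independent if $z\in C$. Each node lies in $T_z$ for at most $h$ nodes $z\notin C$. By (8),

$$\operatorname{Var}\xi\le\frac1{\sigma^2}\sum_{z\notin C}\frac1{x_z}\Big(\sum_{u\in T_z}c(u)x_u\Big)^2\le\frac\delta\sigma\sum_{z\notin C}\sum_{u\in T_z}c(u)x_u\le h\delta=\epsilon^3 .$$

Every remaining root path costs at most $c(C)+\delta\sigma\le L-\sigma/2$. Lemma 4, applied with $\sigma/2$, and subadditivity give $f(X)\le(2+4\xi)\mathrm{OPT}$. When $\xi>1$,

$$2+4\xi\le6\xi\le6\Big(\frac{\xi-1+\epsilon}\epsilon\Big)^2\le\frac{6(\xi-\mathbb E\xi)^2}{\epsilon^2}.$$

The infeasible outcomes thus contribute at most $6\epsilon\,\mathrm{OPT}$ to (9). Conditional expectations of $f(X)\mathbf 1[\xi\le1]$ yield a feasible subtree of value at least $(\rho_h-8\epsilon)\mathrm{OPT}$ whenever this bound is positive. Rescaling $\epsilon$ proves (a).

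(b) The candidate cores are the feasible root paths $C$. For each, put $\sigma=L-c(C)$ and delete every node whose root path costs more than $c(C)$. The only side constraint is $\sum_{v\notin C}c(v)x_v\le\sigma$.

Consider a most expensive root path $C$ of $O$. If $\sigma=0$, then $O=C$ is recorded. Otherwise $O$ is a solution of the program, whose value is therefore at least $\mathrm{OPT}$.

Every remaining node has $f(\{v\})\le\mathrm{OPT}$. By subadditivity, removing the nodes with $x_v<1/(2n)$ from every $Y_w$ lowers the objective of (4) by at most

$$\sum_{v:\,x_v<1/(2n)}x_vf(\{v\})\le\mathrm{OPT}/2 .$$

Round the other values up to powers of two, and contract each edge whose ends now have equal values. Contraction does not change top-down rounding, and the contracted tree has depth at most $H$.

Replace each $Y_w$ by the set of contracted nodes that it meets. This can only increase its word count. It also satisfies the hypothesis of Lemma 3, since $Y_w$ meets a contracted node or a descendant only if it contains the top original node of that contracted node. With $\xi=c(X\setminus C)/\sigma$, we obtain

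$$F:=\mathbb Ef(X)\ge\rho_H\mathrm{OPT}/2,\qquad\mathbb E\xi\le2 .$$

The variable $f(X)-(1+\xi)F/3$ has nonnegative mean, so conditional expectations give an outcome in which it is nonnegative. Lemma 4 covers this $X$ by at most $2(1+\xi)$ feasible subtrees. By subadditivity, the best of them has value at least

$$F/6\ge\rho_H\mathrm{OPT}/12\ge\kappa_H\mathrm{OPT}/24 .\qquad\square$$
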